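\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ciph}{Ciph}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spine}{spine}
\DeclareMathOperator{\pth}{path}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\red}{\mathfrak{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Z}{\mathbb{Z}}

\title{\Large\textsc{Tree Ciphering and Detection of Common Subtrees}\\ \textsc{without Decompression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
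\maketitle

\begin{abstract}
\noindent
DAG-RW compression, due to Aza\"is and Ingels, keeps a single copy of the subtrees of a labelled unordered tree that agree up to a renaming of labels. It can be exponentially smaller than the usual labelled DAG. This paper asks whether trees can be compared and mined in this form, and determines the complexity of doing so. Tree ciphering isomorphism, which is graph isomorphism complete on explicit trees, becomes polynomial-time equivalent to Luks's string isomorphism problem, and so does frequent pattern mining. Both can therefore be solved in time quasi-polynomial in the compressed size, and in polynomial time for bounded degree. The same holds for tree grammars whose rules rename labels. The proof extends Plandowski's equality test to compressed words with exponentially many distinct letters. In contrast, finding a large common labelled subtree, a linear problem on explicit trees, is NP-complete on compressed binary trees. Compression thus reverses the order of difficulty of the two types of patterns.
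\end{abstract}

\section{Introduction}

\subsection{Context}

Aza\"is and Ingels \cite{AI} proposed to describe a dataset of labelled trees by its subtrees, taken up to a bijective renaming of labels. They enumerate these patterns by means of a lossless compression scheme, DAG-RW. The cost of this flexibility is that comparing two patterns is graph isomorphism complete \cite{BC}, whereas all the repeated labelled subtrees are found in linear time \cite{Val}.

In \cite{AI}, the compressed graph is always computed from explicit trees. Since it is lossless, one would like to discard the trees and keep working on the graph, for instance to compare two data or to merge two datasets that were compressed separately. This is routine for conventional DAGs. For DAG-RW, decompression is not an option in general. Let $V_0$ be a path labelled $1,\dots,m$, and let $\tau_i$ exchange the labels $i$ and $m+i$. Let $V_i$ have a root labelled $0$ and two subtrees, $V_{i-1}$ and its image under $\tau_i$. The DAG-RW compression of $V_m$ has $2m$ vertices, while its labelled DAG has more than $2^m$.

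\subsection{Background}

Trees are rooted and unordered, with labels in an alphabet $\Sigma$ of size $k$. They are identified up to labelled isomorphism, so that $T_1=T_2$ stands for the relation $T_1\simeq_l T_2$ of \cite{AI}. The group $S=\Sym(\Sigma)$ acts on trees by renaming labels, and we put
\[
\Ciph(T_1,T_2)=\{g\in S: gT_1=T_2\}.
\]
The elements of this set are the \emph{ciphers} from $T_1$ to $T_2$, and $T_1\sim T_2$ means that one exists. This is the tree ciphering relation of \cite{AI}, since any bijection between two subsets of $\Sigma$ extends to a permutation.

The tree with root label $a$ and subtrees $T_1,\dots,T_m$ is written $a(T_1,\dots,T_m)$. A \emph{context} $C$ is a tree in which one leaf, other than the root, carries a hole $\square$ in place of a label. Filling the hole with a tree or a context $D$ gives $C[D]$. We work in a model that contains DAG-RW and can also share contexts.

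\begin{definition}
An \emph{RW-grammar} is a list of tree variables and context variables. Each is defined from earlier ones by a rule of one of the forms
\begin{align}
X&\to a(g_1Y_1,\dots,g_mY_m),\label{r:node}\\
X&\to a(g_1Y_1,\dots,g_mY_m,\square),\label{r:hole}\\
X&\to (gY)[hZ],\label{r:subst}
\end{align}
where $a\in\Sigma$, $m\geq0$, $g,h,g_i\in S$, the $Y_i$ are tree variables, and $Y$ is a context variable. The variable $X$ is a tree in \eqref{r:node}, a context in \eqref{r:hole}, and of the same kind as $Z$ in \eqref{r:subst}. An \emph{RW-DAG} is an RW-grammar with rules \eqref{r:node} only.
\end{definition}

When all the permutations are trivial, these are the straight-line linear tree grammars, in the normal form of \cite[Lemma~2]{LMP}.

\begin{remark}\label{rem:dagrw}
The DAG-RW compression $\red_\sim(T)$ is an RW-DAG with one variable per $\sim$-class of subtrees of $T$. Conversely, consider an RW-DAG whose variables are pairwise inequivalent and all used in the last one, $T$. The definition in \cite{AI} asks in addition that the representatives come from a section, i.e.\ that every other variable occurs somewhere with the cipher $\id$. This can be arranged in polynomial time. Going from top to bottom, choose one occurrence $gY$ of each $Y\neq T$, apply $g$ to the right-hand side of the rule of $Y$, and replace every occurrence $hY$ by $hg^{-1}Y$. We therefore regard such an RW-DAG as $\red_\sim(T)$.
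\end{remark}

The \emph{string isomorphism problem} (SI) takes as input generators of a group $W\leq\Sym(P)$ and two maps $x,y:P\to\{0,1\}$. It asks whether $x=y\circ w$ for some $w\in W$. Graph isomorphism (GI) reduces to SI, and we know of no polynomial-time reduction in the other direction. For $d\geq2$, let $\Gamma_d$ be the class of finite groups whose composition factors all embed in $\Sym(d)$. It is closed under subgroups, quotients and extensions \cite{Luks82}. We use the following known results.

\begin{theorem}\label{thm:known}~
\begin{enumerate}[(i)]
\item Under polynomial-time Turing reductions, SI is equivalent to computing the coset of all its solutions. It is also equivalent to coset intersection: given $G,H\leq\Sym(m)$ and $\pi\in\Sym(m)$, decide whether $G\cap\pi H\neq\emptyset$ \cite{Luks93}.
\item The solutions can be computed in time $\exp((\log\#P)^{O(1)})$ \cite{Babai}.
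\item If $W\in\Gamma_d$, they can be computed in polynomial time for fixed $d$ \cite{Luks82}, and more precisely in time $(\#P)^{O((\log d)^c)}$ for an absolute constant $c$ \cite{GNS}.
\end{enumerate}
\end{theorem}

\subsection{Objectives of the paper}

How hard are tree ciphering isomorphism and the mining of its patterns when the input is compressed? To our knowledge, the question has not been considered. The closest result is due to Lohrey, Maneth and Peternek \cite{LMP}, who test labelled isomorphism in polynomial time for grammars without ciphers. To apply it here, one has to create the $k!$ renamed copies of each variable, which takes time $(k!\,n)^{O(1)}$ on an input of size $n$. Our answer is summarised in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|cc}
 & & \multicolumn{2}{c}{Largest common subtree}\\
Input & $T_1\sim T_2$ & up to a cipher & labelled\\ \hline
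Explicit trees \cite{BC,Val} & GI-complete & GI-complete & linear\\
DAG-RW or RW-grammar & SI-complete & SI-complete & NP-hard\\
The same, with bounded degree & polynomial & polynomial & NP-hard
\end{tabular}
\caption{Complexity in terms of the input size. Completeness refers to polynomial-time Turing reductions. The last two rows are proved in this paper.}
\label{tab}
\end{table}

\paragraph{Algorithm for compressed words}
A long path of a compressed tree reads as a word whose letters are contexts. Because of the ciphers, this word can have exponentially many distinct letters, and then no ordinary grammar compresses it. We show that equality of two such words still reduces, in polynomial time, to equalities between letters (Theorem~\ref{thm:words}). The scheme of the algorithm is Plandowski's \cite{Pla}; see also \cite[Section~8]{Sch}. The new ingredient is a periodicity lemma. Periods up to renaming were studied in \cite{AG}, for commuting permutations, and in \cite{IHYS}, with a bound that grows with the number of distinct letters. Our bound depends only on the logarithm of the order of the acting group.

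\paragraph{Algorithm for tree ciphering and pattern mining}
In polynomial time with an oracle for SI, we compute all the ciphers between trees given by an RW-grammar (Theorem~\ref{thm:main}). Within the same bound, we count the frequent patterns of a dataset and find a largest one, although there may be exponentially many (Theorem~\ref{thm:mining}). The principle of replacing subobjects by cosets comes from Schweitzer and Wiebking \cite{SW} and was made quasi-polynomial by Wiebking \cite{Wie}. Their objects are given as DAGs without renamings on the edges. For RW-DAGs, our upper bound is a rather direct use of this principle. Most of the work concerns rule \eqref{r:subst}, which makes the height of the trees exponential.

\paragraph{Hardness results}
Every permutation group is the group of ciphers of a tree with a small DAG-RW compression. It follows that SI is also a lower bound, even for two compressions that differ only by their ciphers (Theorem~\ref{thm:hard}). Hence a polynomial-time algorithm exists for our problems if and only if one exists for SI. We also show that labelled patterns are NP-hard to detect (Theorem~\ref{thm:np}), and we examine two neighbouring models (Proposition~\ref{prop:variants}).

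\medskip
These three points are treated in Sections~\ref{s:words}, \ref{s:trees} and \ref{s:hard}. Two proofs are deferred to Appendices~\ref{app:gen} and \ref{app:variants}.

\subsection{Notation and vocabulary}

\paragraph{Groups}
Permutations are composed from right to left, and $\lambda=\lceil\log_2k!\rceil$. The notations $\Ciph(x,y)$ and $x\sim y$ are used in any set on which $S$ acts. A non-empty $\Ciph(x,y)$ is a left coset of the group $\Ciph(x,x)$, and
\begin{equation}\label{eq:transport}
\Ciph(gx,hy)=h\,\Ciph(x,y)\,g^{-1}.
\end{equation}
A coset is stored as one element together with generators of the group. In polynomial time, one can test membership in it and reduce the number of generators to $O(k^2)$ \cite{FHL}.

\paragraph{Trees and contexts}
An \emph{item} is a tree or a context. For an item $x$, $\#x$ is its number of labelled nodes and $\attr(x)$ is its set of labels. A context is \emph{elementary} if its hole is a child of its root. A \emph{subtree} consists of a node and all its descendants.

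\paragraph{Grammars}
A variable is identified with the item that it defines. The size $n\geq k$ of a grammar is the length of its description, with permutations written as tables. Its \emph{degree} is the largest number of children, hole included, in a rule \eqref{r:node} or \eqref{r:hole}. Every variable satisfies $\#X\leq2^n$, and $\#X$ and $\attr(X)$ are computed bottom-up in polynomial time.

\section{Algorithm for compressed words}\label{s:words}

In this section, $\Omega$ is an arbitrary set on which $S$ acts.

\subsection{Periods up to a cipher}

A word $u$ of length $|u|=L$ is a map from the integer interval $[0,L)$ to $\Omega$. The group $\Z\times S$ acts on partial maps from $\Z$ to $\Omega$ by
\[
\big((p,g)u\big)(i)=g\,u(i-p).
\]
We call $p$ the \emph{shift} of $(p,g)$ and abbreviate $(0,g)u$ to $gu$. We write $u\frown v$ when $u$ and $v$ agree on the intersection of their domains. An element $\gamma\in\Z\times S$ is a \emph{period} of $u$ if $u\frown\gamma u$.

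\begin{lemma}\label{lem:period}
Let $u$ be a word of length $L$, and let $\Delta$ be a set of periods of $u$ with shifts in $[0,L/(\lambda+2)]$. Then every element of the group $\langle\Delta\rangle$ is a period of $u$.
\end{lemma}

\begin{proof}
If all the shifts are zero, then $\Delta$ fixes $u$ and the claim is clear. Otherwise, choose $(p,g)\in\Delta$ with $p>0$. Define $w:\Z\to\Omega$ by $w(i+jp)=g^ju(i)$ for $0\leq i<p$ and $j\in\Z$. Since $(p,g)$ is a period, $w$ extends $u$. Moreover, $w(t+jp)=g^jw(t)$ for all $t,j\in\Z$.

We show that every $(q,h)\in\Delta$ fixes $w$. Put $h_j=g^{-j}hg^j$ and fix $0\leq i<p$. The equality $w(i+jp+q)=h\,w(i+jp)$ is equivalent to
\begin{equation}\label{eq:hj}
h_j\in\Ciph\big(w(i),w(i+q)\big).
\end{equation}
It holds for $0\leq j\leq\lambda$, because then $i+jp+q<(\lambda+1)p+q\leq L$ and $(q,h)$ is a period of $u$.

Let $K_j=h_0\langle h_0^{-1}h_1,\dots,h_0^{-1}h_j\rangle$, the smallest coset that contains $h_0,\dots,h_j$. Each strict inclusion $K_j\subsetneq K_{j+1}$ at least doubles the size. As $2^{\lambda+1}>k!$, there is $r\leq\lambda$ with $K_r=K_{r+1}$. Now $g^{-1}K_rg$ is the smallest coset that contains $h_1,\dots,h_{r+1}$. It is thus included in $K_r$, and equal to it by cardinality. Hence $K_r$ contains $h_j$ for all $j\in\Z$. The coset in \eqref{eq:hj} contains $h_0,\dots,h_r$, so it contains $K_r$. Therefore \eqref{eq:hj} holds for all $j\in\Z$.

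It follows that every $\gamma\in\langle\Delta\rangle$ fixes $w$. Then $u$ and $\gamma u$ are both restrictions of $w$, so $u\frown\gamma u$.
\end{proof}

\begin{lemma}\label{lem:gen}
From a list of elements of $\Z\times S$ with shifts in $[0,2^n]$, one can extract in polynomial time at most $n+\lambda+1$ elements that generate the same group.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

\subsection{Equality test}

A \emph{word grammar} has rules $X\to\omega$, where $\omega\in\Omega$ is called a \emph{terminal}, and rules $X\to(gY)(hZ)$, which concatenate renamed copies of earlier variables. A \emph{compressed word} is a word given in the form $gX$. In a word grammar of size $n$, lengths are at most $2^n$ and are easily computed. By descending the rules, one obtains any letter in the form $g\omega$. In the same way, any non-empty factor is obtained as a concatenation of $O(n)$ words $gY$, and so becomes a compressed word after adding $O(n)$ rules.

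\begin{theorem}\label{thm:words}
Given two compressed words $u$ and $v$ of the same length, one can compute in polynomial time a list of equations $\omega=g\omega'$ between their terminals, such that $u=v$ if and only if all the equations hold. The computation treats terminals as formal symbols.
\end{theorem}

\begin{proof}
An \emph{assertion} is a triple $(X,\gamma,Y)$, where $X,Y$ are variables and $\gamma\in\Z\times S$. It is true if $X\frown\gamma Y$, and it is equivalent to $(Y,\gamma^{-1},X)$. Assertions in which the two domains are disjoint are discarded. Up to this symmetry, any other assertion is of one of two types, where $p$ is the shift of $\gamma$:
\begin{itemize}
\item \emph{inner}, if $0<p$ and $p+|Y|<|X|$;
\item \emph{border}, if $0\leq p<|X|\leq p+|Y|$, in which case its \emph{length} is $|X|-p$.
\end{itemize}
We maintain a set of assertions whose conjunction is equivalent to $u=v$. If $u=gX$ and $v=hY$, we start from $(X,(0,g^{-1}h),Y)$. The variables of length at least $2$ are treated by non-increasing length. Each one gives rise to a splitting step followed by a pruning step.

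\emph{Splitting.} Let $Z\to(gZ')(hZ'')$ be the current rule, and put $\alpha=(0,g)$ and $\beta=(|Z'|,h)$. The assertion $(Z,\gamma,Y)$ is equivalent to the conjunction of $(Z',\alpha^{-1}\gamma,Y)$ and $(Z'',\beta^{-1}\gamma,Y)$. Using this on both sides, we eliminate $Z$. It never reappears, since splitting only introduces strictly shorter variables.

A border assertion yields at most four assertions. In an inner assertion, $Z$ can only be the first variable, since no longer variable remains. If the domain of $\gamma Y$ lies in one of the two parts of $Z$, a single assertion results. Otherwise this domain crosses the cut, and two border assertions result. So the number of inner assertions grows by at most four times the number of border assertions.

\emph{Pruning.} The border assertions are treated separately for each ordered pair $(X,Y)$. Among those not yet examined, let $(X,\gamma_0,Y)$ have the greatest length $L$. Its \emph{block} consists of the unexamined assertions $(X,\gamma_j,Y)$ of length at least $L-L/(\lambda+2)$. Let $p_j$ be the shift of $\gamma_j$, and let $y$ be the prefix of $Y$ of length $L$.

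Suppose that $(X,\gamma_0,Y)$ is true, so that $X$ restricted to $[p_0,|X|)$ is $\gamma_0y$. The domains of $X$ and $\gamma_jY$ intersect in $[p_j,|X|)$, and so do those of their restrictions $\gamma_0y$ and $\gamma_jy$. Hence $(X,\gamma_j,Y)$ is true if and only if $\delta_j=\gamma_0^{-1}\gamma_j$ is a period of $y$. The shift $p_j-p_0$ of $\delta_j$ lies in $[0,L/(\lambda+2)]$.

We keep $(X,\gamma_0,Y)$ and the assertions whose $\delta_j$ are selected by Lemma~\ref{lem:gen}. By Lemma~\ref{lem:period}, they imply the whole block, so the others can be deleted. We then pass to the next block.

\emph{Complexity.} From one block to the next, $L$ is multiplied by less than $1-1/(\lambda+2)$. Each pair thus has at most $1+(\lambda+2)n$ blocks. After pruning, the number of border assertions is at most
\[
B=n^2\big(1+(\lambda+2)n\big)(n+\lambda+2).
\]
There are at most $n$ rounds, so the number of inner assertions never exceeds $4nB$. The algorithm is therefore polynomial. At the end, only variables of length $1$ remain, and each assertion is an equation $\omega=g\omega'$.
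\end{proof}

\section{Algorithm for tree ciphering and pattern mining}\label{s:trees}

In this section, an \emph{oracle call} returns all the solutions of an instance of SI. This is legitimate by Theorem~\ref{thm:known}(i).

\subsection{Ciphers at a node}

We first match two lists of items, assuming that the ciphers between individual items are known.

\begin{lemma}\label{lem:node}
Let $x_1,\dots,x_m,y_1,\dots,y_m$ be items, each with a colour. Assume that we know their sets of labels, and $\Ciph(z,z')$ for all $z,z'$ among them of the same colour. Let $K$ be the set of $g\in S$ for which there is $\sigma\in\Sym(m)$ such that, for all $i$, $x_i$ and $y_{\sigma i}$ have the same colour and $gx_i=y_{\sigma i}$. Then $K$ can be computed in polynomial time with at most one oracle call.

If all the items have degree at most $d$, and no colour is carried by more than $d$ of the $x_i$, the group in this call belongs to $\Gamma_d$.
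\end{lemma}

\begin{proof}
Put two items in the same class if they have the same colour and are equivalent under $\sim$. If a class contains different numbers of $x_i$ and of $y_i$, then $K=\emptyset$. Otherwise, renumber the $y_i$ so that $x_i$ and $y_i$ are in the same class. Choose one representative per class, and let $z_i$ be that of $x_i$. Write $x_i=a_iz_i$ and $y_i=b_iz_i$ with $a_i,b_i\in S$. Let $H_i$ be the group induced on $\attr(z_i)$ by $\Ciph(z_i,z_i)$.

Let $P=\{(i,e):1\leq i\leq m,\ e\in\attr(z_i)\}$. Let $W$ be the group of permutations $(i,e)\mapsto(\sigma i,h_ie)$ of $P$, where $\sigma$ preserves the classes and $h_i\in H_i$. It is a direct product of wreath products, so generators are at hand. Define $\xi,\eta:P\to\Sigma$ by $\xi(i,e)=a_ie$ and $\eta(i,e)=b_ie$.

Any $\sigma$ in the definition of $K$ preserves the classes. For such a $\sigma$, we have $gx_i=y_{\sigma i}$ if and only if $b_{\sigma i}^{-1}ga_i$ fixes $z_i$, that is, restricts on $\attr(z_i)$ to an element of $H_i$. Consequently,
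\[
g\in K\iff\exists\,w\in W,\quad g\circ\xi=\eta\circ w.
\]
For a given $w$, such a $g$ exists if and only if
\[
\forall\,s,s'\in P,\qquad \xi(s)=\xi(s')\iff\eta(ws)=\eta(ws').
\]
In that case, $g$ is determined on $\xi(P)$ and free elsewhere. The last condition is an instance of SI for the action of $W$ on $P\times P$. If it has no solution, then $K=\emptyset$. Otherwise, let $w_0\langle w_1,\dots,w_r\rangle$ be its set of solutions. Choose $g_0,\dots,g_r\in S$ with $g_0\circ\xi=\eta\circ w_0$, and $g_j\circ\xi=\xi\circ w_j$ for $j\geq1$. Then
\[
K=g_0\,\big\langle g_1,\dots,g_r,\ \Sym(\Sigma\setminus\xi(P))\big\rangle.
\]

For the last claim, the automorphism group of an unlabelled rooted tree of degree at most $d$ is built from groups $\Sym(j)$, $j\leq d$, by direct and wreath products. It is thus in $\Gamma_d$. The automorphisms of the topology of $z_i$ that induce a cipher form a subgroup, of which $H_i$ is a quotient. Hence $H_i\in\Gamma_d$. Since each class contains at most $d$ of the $x_i$, also $W\in\Gamma_d$.
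\end{proof}

\subsection{Ciphers along a word}

The ciphers between two words form the intersection of one coset per position. There are exponentially many positions, but a few of them suffice, and the equality test finds them.

\begin{lemma}\label{lem:wordciph}
Let $u$ and $v$ be compressed words whose terminals are items. Assume that $\attr(\omega)$ and $\Ciph(\omega,\omega')$ are known for all terminals $\omega,\omega'$ used in $u$ or $v$. Then $\Ciph(u,v)$ can be computed in polynomial time with oracle calls. If the terminals have degree at most $d$, all the calls involve groups in $\Gamma_d$.
\end{lemma}

\begin{proof}
We may assume $|u|=|v|$. An equation $\omega=g\omega'$ is a membership test in $\Ciph(\omega',\omega)$. By Theorem~\ref{thm:words}, we can thus decide in polynomial time whether $fu=v$, for any given $f\in S$. If $fu\neq v$, a binary search on prefixes finds a position where the words differ.

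For a set $I$ of positions, let
\[
K_I=\bigcap_{i\in I}\Ciph\big(u(i),v(i)\big)\supseteq\Ciph(u,v).
\]
This set is computed by \eqref{eq:transport} and Lemma~\ref{lem:node}, with one colour per position. Start from $I=\{0\}$. If $K_I$ is empty, so is $\Ciph(u,v)$. Otherwise, write $K_I=g\langle s_1,\dots,s_r\rangle$ and test $fu=v$ for each $f\in\{g,gs_1,\dots,gs_r\}$. If all the tests succeed, every $s_j$ fixes $u$, and $K_I=\Ciph(u,v)$. If one fails, add to $I$ a position where $fu$ and $v$ differ, and repeat. The new $K_I$ does not contain $f$, so it is at most half as large as the previous one. There are at most $\lambda+2$ iterations.
\end{proof}

\subsection{From trees to words}

\paragraph{Spines}
Two grammars for the same tree may cut it along different paths, so we need a path that depends on the tree alone. We use heavy paths \cite{ST}. Suppose that $T=C[T']$ with $C$ elementary and $\#T'>\#T/2$. There is at most one such decomposition, and we put
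\[
\spine(T)=C\cdot\spine(T').
\]
If there is none, $\spine(T)$ is the word with the single letter $T$. This word determines $T$, and $\spine(gT)=g\spine(T)$. Hence
\begin{equation}\label{eq:spine}
\Ciph(T_1,T_2)=\Ciph\big(\spine(T_1),\spine(T_2)\big).
\end{equation}

A context has a unique decomposition $C=C_1[C_2[\cdots C_r]]$ into elementary contexts, and we put $\pth(C)=C_1C_2\cdots C_r$. The rules of the context variables $Y$ can be read as a word grammar for the words $\pth(Y)$. Conversely, concatenation rules added to this word grammar can be read as rules \eqref{r:subst}.

\paragraph{Aligning the grammar with the spines}
A rule $X\to(gY)[hZ]$ that defines a tree is \emph{heavy} if
\begin{equation}\label{eq:heavy}
\spine(X)=\big(g\pth(Y)\big)\big(h\spine(Z)\big).
\end{equation}
The next lemma cuts each context at a few places, according to the size of what lies below. A similar cut is made in \cite[Theorem~6]{LMP}.

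\begin{lemma}\label{lem:heavy}
In polynomial time, an RW-grammar can be modified so that all the rules \eqref{r:subst} that define trees are heavy. The original variables keep their values, and the degree does not increase.
\end{lemma}

\begin{proof}
Consider such a rule $X\to(gY)[hZ]$, and write $g\pth(Y)=C_1\cdots C_r$. Put $T_r=hZ$ and $T_{i-1}=C_i[T_i]$, so that $T_0=X$. Call $i\in[1,r]$ \emph{light} if $\#T_i\leq\#T_{i-1}/2$. If no index is light, the rule is heavy.

The intervals $(\#T_i,\#T_{i-1}]$ are disjoint and included in $(1,2^n]$. The interval of a light index contains a power of two, so there are at most $n$ light indices. For any given $i$, we can compute $\#T_i$ by extracting the factor $C_{i+1}\cdots C_r$. One binary search per power of two therefore finds all the light indices.

Let $J$ consist of $0$, $r$, and the indices $i-1$ and $i$ for each light $i$. For each $j\in J\setminus\{r\}$ we define a variable for $T_j$, which is $X$ itself when $j=0$. Let $j'$ be the successor of $j$ in $J$.
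\begin{itemize}
\item If $j'$ is light, then $j=j'-1$. Writing $T_{j'}$ in the hole of $C_{j'}$ gives a rule \eqref{r:node} for $T_j$.
\item Otherwise, none of $j+1,\dots,j'$ is light. We extract the factor $C_{j+1}\cdots C_{j'}$ and substitute $T_{j'}$ in the resulting context. This gives a heavy rule for $T_j$.
\end{itemize}
Factors are extracted from the original context rules only. Each original rule is thus replaced by $O(n^2)$ rules.
\end{proof}

\paragraph{A word grammar for the spines}
After this transformation, all the words $\spine(X)$ are given by one word grammar of polynomial size. A heavy rule gives \eqref{eq:heavy}. Consider a rule $X\to a(g_1Y_1,\dots,g_mY_m)$. If $\#Y_j>\#X/2$ for some $j$, then $\spine(X)=C\cdot(g_j\spine(Y_j))$, where the terminal $C$ is the right-hand side with $g_jY_j$ replaced by $\square$. Otherwise, the right-hand side itself is the only letter of $\spine(X)$.

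Every terminal has the form $a(g_1Y_1,\dots,g_mY_m)$, possibly with an extra hole. If it is used in $\spine(X)$, we call the $Y_i$ \emph{side variables} of $X$. Up to a cipher, they are proper subtrees of $X$, so $\#Y_i<\#X$.

\subsection{Analysis of time-complexity}

\begin{algorithm}[ht]
\caption{\textsc{CompressedCiphers}}\label{algo}
\KwIn{an RW-grammar}
\KwOut{$\Ciph(X,X')$ for all tree variables $X,X'$}
Apply Lemma~\ref{lem:heavy} and build the word grammar of the spines\;
Set $\Ciph(X,X')\gets\emptyset$ whenever $\#X\neq\#X'$\;
\ForEach{\textup{pair $(X,X')$ with $\#X=\#X'$, by increasing size}}{
Compute $\Ciph(\omega,\omega')$ for all terminals $\omega,\omega'$ used in $\spine(X)$ or $\spine(X')$\;
Set $\Ciph(X,X')\gets\Ciph(\spine(X),\spine(X'))$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given an RW-grammar of size $n$, the sets $\Ciph(X,X')$, for all tree variables $X$ and $X'$, can be computed in deterministic polynomial time with an oracle for SI. They can thus be computed in time $\exp((\log n)^{O(1)})$, and in time $n^{O((\log d)^c)}$ if the degree is at most $d$, with $d\geq2$. In particular, $X\sim X'$ and $X=X'$ are decided within these bounds.
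\end{theorem}

\begin{proof}
We run Algorithm~\ref{algo}. When $(X,X')$ is reached, the ciphers between any two of their side variables are known, since these are smaller.

Let $\omega,\omega'$ be two terminals in line~4. If exactly one has a hole, or if their roots have different numbers of children, then $\Ciph(\omega,\omega')=\emptyset$. Otherwise, $g\omega=\omega'$ means that $g$ maps the root label to the root label and the multiset of subtrees below the root to the corresponding multiset. We apply Lemma~\ref{lem:node}, with one colour for the root labels, seen as one-node trees, and another for these subtrees. The cosets between the subtrees are given by \eqref{eq:transport}, and those between one-node trees are obvious. Line~5 is correct by \eqref{eq:spine} and is carried out by Lemma~\ref{lem:wordciph}.

There are polynomially many steps, and each coset is stored with $O(k^2)$ generators. If the degree is at most $d$, every oracle call involves a group in $\Gamma_d$. The time bounds follow from Theorem~\ref{thm:known}. Finally, $X=X'$ if and only if $\id\in\Ciph(X,X')$.
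\end{proof}

\subsection{Frequent pattern mining}

A dataset is a list $(X_1,\dots,X_r)$ of tree variables of an RW-grammar. Trees that were compressed separately are covered by joining their lists of rules. As in \cite{AI}, a \emph{pattern} is a $\sim$-class of subtrees of the data. Its \emph{origin} is the set of indices $i$ such that it occurs in $X_i$, and it is \emph{frequent} if the size of its origin reaches a given threshold.

\begin{theorem}\label{thm:mining}
Only polynomially many sets occur as origins. Within the bounds of Theorem~\ref{thm:main}, one can list them and compute, for each one, the number of patterns with this origin and an RW-grammar for a largest such pattern. This gives, for any threshold, the number of frequent patterns and a largest frequent pattern. If the input is an RW-DAG, one can also compute the DAG-RW compression of the dataset.
\end{theorem}

\begin{proof}
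Run Algorithm~\ref{algo}, then compute the ciphers between all pairs of terminals as in its line~4. Write $Y\preceq X$ if $Y$ is reached from $X$ by passing zero or more times to a side variable. We only consider the $Y$ such that $Y\preceq X_i$ for some $i$.

For $1\leq\ell\leq|\spine(Y)|$, the suffix of $\spine(Y)$ of length $\ell$ is the spine of a subtree $Y^{(\ell)}$ of $Y$. Every other subtree of $Y$ lies inside a renamed copy of a side variable. By induction on the size, the patterns of $X_i$ are exactly the classes of the $Y^{(\ell)}$ with $Y\preceq X_i$.

Let $\mu(Y,Z)$ be the largest $\ell$ such that $Y^{(\ell)}\sim Z^{(\ell)}$, or $0$ if there is none. A cipher between two words is also a cipher between their suffixes of equal length. So by \eqref{eq:spine},
\[
Y^{(\ell)}\sim Z^{(\ell')}\iff\ell=\ell'\leq\mu(Y,Z).
\]
Each $\mu(Y,Z)$ is found by binary search, using Lemma~\ref{lem:wordciph}. Note that $\mu(Y,Y)=|\spine(Y)|$.

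Let $\mu_1<\dots<\mu_t$ be the positive values of $\mu$, and let $\mu_0=0$. For $\ell\in(\mu_{j-1},\mu_j]$, the condition $\ell\leq\mu(Y,Z)$ is equivalent to $\mu_j\leq\mu(Y,Z)$. The latter defines an equivalence relation on the variables $Y$ with $|\spine(Y)|\geq\mu_j$. Patterns are therefore in bijection with the triples $(j,E,\ell)$, where $E$ is a class of this relation and $\ell\in(\mu_{j-1},\mu_j]$. The origin of $(j,E,\ell)$ is
\[
\{i:\exists\,Y\in E,\ Y\preceq X_i\},
\]
which does not depend on $\ell$.

There are polynomially many pairs $(j,E)$. Each accounts for $\mu_j-\mu_{j-1}$ patterns, the largest being $Y^{(\mu_j)}$ for any $Y\in E$. A grammar for this tree is obtained by extracting its spine and substituting the last letter in the context formed by the other letters, if any. It remains to group the pairs by origin.

For an RW-DAG, add a root whose subtrees are $X_1,\dots,X_r$. Replace each occurrence $gY$ by $gfY^*$, where $Y^*$ is the first variable equivalent to $Y$ and $f\in\Ciph(Y^*,Y)$. Delete the unused variables and apply Remark~\ref{rem:dagrw}.
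\end{proof}

\section{Hardness results}\label{s:hard}

\subsection{Every permutation group is a group of ciphers}

Here $\Sigma=\{0,1,\dots,m\}$, and $\Sym(m)$ is seen as the stabiliser of $0$ in $S$. Let $G\leq\Sym(m)$, and let $G_i$ be the pointwise stabiliser of $1,\dots,i$ in $G$. Thus $G_0=G$ and $G_m=\{\id\}$. Let $R_i$ be a set of representatives of the left cosets of $G_i$ in $G_{i-1}$. These sets have at most $m$ elements and are computed in polynomial time by Sims's method \cite{FHL}. For a tree $B$, define
\[
U_m=B,\qquad U_{i-1}=0\,(tU_i:t\in R_i)\quad(1\leq i\leq m).
\]

\begin{lemma}\label{lem:group}
If $\Ciph(B,B)=\{\id\}$, then $\Ciph(U_0,U_0)=G$.
\end{lemma}

\begin{proof}
We show by descending induction that $G_i$ fixes $U_i$. This is trivial for $i=m$. Let $g\in G_{i-1}$. For $t\in R_i$, write $gt=t'g'$ with $t'\in R_i$ and $g'\in G_i$. Then $gtU_i=t'U_i$, and $t\mapsto t'$ is a permutation of $R_i$. So $gU_{i-1}=U_{i-1}$.

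Conversely, the subtrees of $U_0$ at depth $m$ are the trees $t_1\cdots t_mB$ with $t_i\in R_i$, that is, the trees $gB$ with $g\in G$. If $f\in S$ fixes $U_0$, then $fB=gB$ for some $g\in G$, and therefore $f=g$.
\end{proof}

\begin{theorem}\label{thm:hard}
Given $\red_\sim(T_1)$ and $\red_\sim(T_2)$, each of the following problems is equivalent to SI under polynomial-time Turing reductions:
\begin{enumerate}[(i)]
\item deciding whether $T_1\sim T_2$;
\item computing the DAG-RW compression of the dataset $(T_1,T_2)$;
\item counting the patterns common to $T_1$ and $T_2$;
\item finding the size of a largest common pattern.
\end{enumerate}
The same holds for (i), (iii) and (iv) when the trees are given by RW-grammars.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and \ref{thm:mining}. For the lower bounds, let $(G,H,\pi)$ be an instance of coset intersection. Let $Q$ be the path labelled $1,\dots,m$. Build the trees $U_i$ from $G$ and $B=0(Q)$. Build the trees $U'_i$ in the same way from $H$ and $B'=0(Q,Q)$. Only the identity fixes $B$ or $B'$. Put
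\[
T_1=0(U_0,U'_0),\qquad T_2=0(U_0,\pi U'_0).
\]

Each $T_j$ has an RW-DAG with $3m+3$ variables: the $m$ subtrees of $Q$, the $U_i$, the $U'_i$, and $T_j$ itself. Their topologies are pairwise distinct. Indeed, only $U_i$ and $U_i'$ share a height, and the roots of the subtrees of height $m$ have one child in $U_i$ and two in $U'_i$. By Remark~\ref{rem:dagrw}, we obtain $\red_\sim(T_1)$ and $\red_\sim(T_2)$ in polynomial time.

Since $U_0$ and $U_0'$ have different topologies, $fT_1=T_2$ if and only if $fU_0=U_0$ and $fU'_0=\pi U'_0$. By Lemma~\ref{lem:group},
\[
\Ciph(T_1,T_2)=G\cap\pi H,
\]
which settles (i). The two trees have the same $3m+2$ classes of proper subtrees. The answer to any of (ii), (iii) and (iv) therefore tells whether $T_1\sim T_2$.
\end{proof}

In particular, the compressed problem reduces in polynomial time to tree ciphering on explicit trees if and only if SI reduces to GI.

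\subsection{Labelled patterns}

On compressed binary trees, a largest common subtree up to a cipher is found in polynomial time, by Theorem~\ref{thm:mining}. Requiring the labels to match makes the problem hard, because a single vertex of the compression stands for exponentially many labelled subtrees.

\begin{theorem}\label{thm:np}
Given $\red_\sim(T_1)$ and $\red_\sim(T_2)$ for trees of degree at most $2$, and an integer $s$, it is NP-complete to decide whether $T_1$ and $T_2$ have a common labelled subtree with at least $s$ nodes.
\end{theorem}

\begin{proof}
For membership in NP, guess a path from the source in each compression. Composing the ciphers along these paths gives two subtrees $gX$ and $hY$. One checks $\#X\geq s$ and $h^{-1}g\in\Ciph(X,Y)$ in polynomial time, by Theorem~\ref{thm:main}.

For hardness, we reduce from exact cover \cite{Karp}: given $A_1,\dots,A_m\subseteq\{1,\dots,s\}$ with $m\geq1$, does some subfamily cover each element exactly once? The labels are $0$ and the pairs $(e,j)$ with $1\leq e\leq s$ and $j\in\Z/(m+1)\Z$. Let $\sigma_i$ map $(e,j)$ to $(e,j+1)$ for $e\in A_i$, and fix the other labels. Let $Q_j$ be the path labelled $(1,j),\dots,(s,j)$. Put
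\[
V_0=Q_0,\qquad V_i=0(V_{i-1},\sigma_iV_{i-1}),\qquad T_1=V_m,\qquad T_2=Q_1.
\]
In each of the two obvious RW-DAGs the variables have distinct heights, so Remark~\ref{rem:dagrw} applies.

A common labelled subtree with at least $s$ nodes can only be $Q_1$. The subtrees of $V_m$ with $s$ nodes and no label $0$ are the paths $(\prod_{i\in I}\sigma_i)Q_0$, for $I\subseteq\{1,\dots,m\}$. The $e$th label of this path is $(e,\#\{i\in I:e\in A_i\})$. The count is at most $m$, so the path equals $Q_1$ if and only if $I$ is an exact cover.
\end{proof}

\subsection{Neighbouring models}

The passage from GI to SI is caused by the ciphers in the rules, and not by the exponential size of the trees. This is the first part of the next proposition. The second part concerns the sharing of groups of siblings. Add variables for forests, i.e.\ multisets of trees, with rules $F\to g_1F_1+\dots+g_mF_m$, where the $F_i$ are forest or tree variables. Allow them as arguments in \eqref{r:node}. Without ciphers, labelled isomorphism remains polynomial for such grammars \cite{GLMRS}. With ciphers, Theorem~\ref{thm:main} does not extend to them unless SI is NP-hard under Turing reductions.

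\begin{proposition}\label{prop:variants}~
\begin{enumerate}[(i)]
\item For RW-grammars in which all the permutations are trivial, deciding $X\sim X'$ is GI-complete.
\item For RW-DAGs with forest variables, deciding $X\sim X'$ and deciding $X=X'$ are both coNP-hard.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:variants}.
\end{proof}

\begin{remark}
For the plain equality $T_1=T_2$ of DAG-RW compressed trees, we only have the upper bounds of Theorem~\ref{thm:main}. When the degree is unbounded, we do not know whether this problem is polynomial, nor whether it is GI-hard.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

\paragraph{Membership}
Let $D\leq\Z\times S$ be generated by elements $(p_i,g_i)$. Let $e$ be the greatest common divisor of the $p_i$, and put $D_0=\{g:(0,g)\in D\}$. If $e=0$, then $D=\{0\}\times\langle g_i\rangle$, and membership is tested as in \cite{FHL}.

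If $e>0$, B\'ezout's identity and repeated squaring give an element $(e,t)\in D$. The group $D$ is generated by $(e,t)$ and the elements $(0,t^{-p_i/e}g_i)$. Let $N$ be the smallest subgroup of $S$ that contains the $t^{-p_i/e}g_i$ and is normalised by $t$. It is computed by adding conjugates of generators by $t$ as long as the group grows, which happens at most $\lambda$ times. Then $D=\langle(e,t)\rangle\cdot(\{0\}\times N)$. So $D_0=N$, and
\[
(q,h)\in D\iff e\mid q\ \text{ and }\ t^{-q/e}h\in N.
\]
This is tested in polynomial time.

\paragraph{Selection}
Scan the list, and keep an element only if it is outside the group $D$ generated by those already kept. A kept element makes $e$ positive for the first time, or replaces a positive $e$ by a proper divisor, or leaves $e$ unchanged and enlarges $D_0$. These events occur at most $1$, $n$ and $\lambda$ times respectively. \qed

\section{Proof of Proposition~\ref{prop:variants}}\label{app:variants}

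\paragraph{First item}
Hardness already holds for explicit trees \cite{BC}. For the reduction to GI, apply Lemma~\ref{lem:heavy}, which introduces no non-trivial permutation. Every letter of a spine is then a terminal. Equality of tree variables, and hence of terminals, is decided in polynomial time \cite[Corollary~7]{LMP}, and we identify those that are equal.

For a tree variable $Y$, let $\omega_1,\dots,\omega_t$ be the distinct letters of $\spine(Y)$, in order of first occurrence. This list is computed bottom-up in the word grammar. The \emph{shape} of $Y$ is the word obtained from $\spine(Y)$ by replacing each $\omega_i$ by $i$. Shapes are given by ordinary straight-line programs, so they are compared in polynomial time \cite{Pla}.

We build a coloured directed graph with three kinds of vertices, which receive disjoint sets of colours.
\begin{itemize}
\item A tree variable is coloured by its shape and has an arc of colour $i$ to its letter $\omega_i$.
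\item A terminal is coloured according to whether it has a hole. It has an arc to its root label, and an arc to each distinct subtree below its root, coloured by the multiplicity.
\item The labels all have the same colour and no outgoing arc.
\end{itemize}
Let $D_X$ be the part reachable from $X$. It is acyclic, and $X$ is its only source. It depends only on the tree $X$, not on the grammar, and shapes are invariant under $S$. So a cipher from $X$ to $X'$ induces an isomorphism from $D_X$ to $D_{X'}$.

Conversely, such an isomorphism restricts to a bijection between the label vertices, which we extend to some $g\in S$. By induction from the sinks, the isomorphism maps each vertex $x$ to $gx$. In particular, $gX=X'$. Isomorphism of coloured directed graphs reduces to GI, which concludes the proof.

\paragraph{Second item}
Consider a formula with clauses $C_1,\dots,C_m$, of three literals each, on Boolean variables $1,\dots,s$. The labels are $0,1,\dots,2s$. Let $\tau_i$ exchange $i$ and $s+i$, and let $E=\langle\tau_1,\dots,\tau_s\rangle$. We compute in the group ring $\Z[E]$. For a literal $l$ on variable $i$, put $\theta_l=\tau_i$ if $l$ is positive and $\theta_l=-\tau_i$ otherwise. Put
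\[
q_j=8-\prod_{l\in C_j}(1-\theta_l).
\]
The characters $\chi$ of $E$ correspond to the truth assignments, with $\chi(\theta_l)=1$ if $l$ is true and $-1$ otherwise. Thus $\chi(q_j)$ is $8$ if $C_j$ is satisfied and $0$ if not. Since the characters separate the elements of $\Z[E]$, the formula is unsatisfiable if and only if $q_1\cdots q_m=0$.

Write $q_j=q_j^+-q_j^-$, where each $q_j^\pm$ is a sum of at most $16$ elements of $E$. Let $Q$ be the path labelled $1,\dots,s$, and define forests by
\[
F_0^+=Q+Q,\qquad F_0^-=Q,\qquad F_j^\pm=q_j^+F_{j-1}^\pm+q_j^-F_{j-1}^\mp.
\]
As formal sums of trees, $F_m^+-F_m^-=q_m\cdots q_1Q$. The trees $gQ$, $g\in E$, are pairwise distinct. So $F_m^+=F_m^-$ if and only if the formula is unsatisfiable.

Finally, let $R$ be the path labelled $0,1,\dots,2s$, and put $X=0(R,F_m^+)$ and $X'=0(R,F_m^-)$. As $R$ is longer than $Q$, a cipher from $X$ to $X'$ fixes $R$, and so it is the identity. Hence $X\sim X'$, $X=X'$ and the unsatisfiability of the formula are all equivalent. \qed

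\end{document}
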